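\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\TLap}{\mathrm{TLap}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Privacy and Utility for\\ Neural Tangent Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel predictor consults its training set at every query, which makes it hard to keep that set private. Gu, Liang, Sha, Shi and Song gave a differentially private (DP) algorithm, with an error bound, for regression with the quadratic Neural Tangent Kernel (NTK). We prove their main theorem in about two pages, including the analysis of both noise mechanisms, without quoting any privacy, concentration or perturbation theorem. The finite-width kernel depends on the random weights only through their $d\times d$ sample covariance. Once that matrix is bounded, one deterministic inequality gives both the sensitivity and the query error, and the infinite-width kernel is never needed. The required width drops from $\Omega(ndB^2\beta^{-2}\log(n/\delta_3))$ to $\Omega(d+\log(1/\delta_3))$. We also show that the printed statement is false in three extreme parameter regimes, and we correct it there.
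\end{abstract}

\section{Introduction}

Learning systems are often trained on personal records, and their predictions can reveal those records. Differential privacy \cite{dr14} limits how much can be revealed. For wide neural networks, the NTK \cite{jgh18} replaces training by kernel regression, so privacy can be studied on a closed-form predictor.

Gu, Liang, Sha, Shi and Song \cite{gls+25} did this for two-layer networks with quadratic activation. Their algorithm replaces the kernel matrix by a Gaussian sample covariance and adds truncated Laplace noise to the data. Most of their proof concerns sensitivity. In fifteen lemmas, they analyze the infinite-width kernel and return to finite width through moment computations, truncation, Bernstein's inequality and a union bound over entries. They quote the guarantees of the two mechanisms, a composition theorem and Wedin's perturbation bound from the literature. We know of no other proof of their theorem.

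\paragraph{Our contributions.}
We replace the sensitivity analysis by a two-term algebraic identity, and we prove directly whatever else is needed. The algorithm and its noise levels are unchanged.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]
Suppose the width is $\Omega(d+\log(1/\delta_3))$. Then, with probability $1-\delta_3-\gamma$, private NTK regression is $(\epsilon,\delta)$-DP and meets the error bound of \cite[Theorem~4.4]{gls+25} whenever that bound is nontrivial. If the output is clipped, it meets the bound in the trivial cases too.
\end{theorem}

Our statement has two qualifications that the printed one lacks. First, the unclipped output can violate the printed error bound when that bound is no better than the error of always predicting zero. We prove a corrected bound that covers these cases. Second, the privacy parameter $\delta_\alpha$ must stay away from $1$; any $\delta_\alpha\le 3/4$ is allowed. Counterexamples show that neither qualification can be dropped.

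\paragraph{Roadmap.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the results. Section~\ref{sec:overview} explains the argument, Section~\ref{sec:discussion} compares our statement with the original, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:tools}--\ref{app:utility}.

\section{Related Work}\label{sec:related}

\paragraph{Differential Privacy Guarantee Analysis.}
The Gaussian sampling mechanism is due to Alabi, Kothari, Tankala, Venkat and Zhang \cite{akt+23}; private Gaussian sketches appeared earlier in \cite{bbds12}. Gao, Song, Yang and Zhou \cite{gsyz23} present its analysis through sub-exponential tail bounds. Our Lemma~\ref{lem:gauss} condenses the argument of \cite{akt+23,gsyz23}: we keep their diagonalization and finish with one exponential moment. Bounding moments of the privacy loss is the method of \cite{acg+16,m17}, which \cite{l+25,m26} apply to Gaussians with data-dependent covariance. The truncated Laplace mechanism is from \cite{gdgk20}, and a vector version is stated in \cite[Lemma~2.14]{ss21}. The step from a tail bound on the privacy loss to DP is standard \cite{dr14}.

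\paragraph{Neural Tangent Kernel.}
It is well known that a two-layer NTK matrix is an entrywise product of two Gram matrices; see, e.g., \cite{os20}. Eq.~\eqref{eq:factor} below is the quadratic case. Our covariance estimate is the textbook net argument \cite[Chapter~4]{v18}. What we add is the use of these two facts to remove the infinite-width comparison from \cite{gls+25}, together with the corrections to the statement.

\section{Preliminary}\label{sec:prelim}

The definitions in this section follow \cite{gls+25}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semi-definite order. We put $u_+=\max\{u,0\}$. A dataset is a matrix $X\in\R^{n\times d}$ whose rows satisfy $\|x_i\|_2\le B$. The labels $Y\in\{-1,1\}^n$ are fixed. A query is a point $x\in\R^d$ with $\|x\|_2\le B$.

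\subsection{Differential Privacy}

\begin{definition}[Neighbors and DP]
Datasets $X,X'$ are neighbors if they agree except in one row, which moves by at most $\beta$ in $\ell_2$ norm. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP at $X$ if, for every neighbor $X'$ and every event $\mathcal O$,
\[
\Pr[\mathcal A(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal O]+\delta,
\]
and the same holds with $X$ and $X'$ exchanged.
\end{definition}

We say ``at $X$'' because the theorem, like the original, assumes a lower bound on the kernel matrix of $X$.

\begin{definition}[Truncated Laplace noise]
For $\epsilon_X,\delta_X>0$, set
\[
\Delta_X:=\sqrt d\,\beta,\qquad b:=\Delta_X/\epsilon_X,\qquad
B_L:=b\log\Big(1+\frac{e^{\epsilon_X}-1}{2\delta_X}\Big).
\]
The law $\TLap(\Delta_X,\epsilon_X,\delta_X)$ has density $e^{-|z|/b}/(2b(1-e^{-B_L/b}))$ on $[-B_L,B_L]$.
\end{definition}

\subsection{Neural Tangent Kernel}

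\begin{definition}[Discrete quadratic NTK]
Given independent weights $w_1,\dots,w_m\sim\N(0,\sigma^2I_d)$, set
\[
\K(u,z):=\frac1m\sum_{r=1}^m\big\langle\langle w_r,u\rangle u,\langle w_r,z\rangle z\big\rangle .
\]
The kernel matrix of $X$ is $K:=(\K(x_i,x_j))_{i,j\in[n]}$, and that of $X'$ is $K'$.
\end{definition}

Taking $\langle u,z\rangle$ out of the sum gives
\begin{equation}\label{eq:factor}
\K(u,z)=\langle u,z\rangle\cdot u^\top Sz,\qquad\text{where } S:=\frac1m\sum_{r=1}^m w_rw_r^\top .
\end{equation}

\subsection{NTK Regression}

Let $\lambda>0$ and $\K(x,X):=(\K(x,x_i))_{i\in[n]}$. The non-private predictor is
\[
f_K^*(x):=\frac1n\K(x,X)^\top(K+\lambda I)^{-1}Y .
\]
Algorithm~\ref{alg:main} is its private version. Both carry the factor $1/n$, as in Definition~3.8 and Lemma~J.1 of \cite{gls+25}.

\begin{algorithm}[ht]
\caption{Private NTK regression \cite{gls+25}}\label{alg:main}
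\begin{algorithmic}[1]
\State Sample the weights and form $K$.
\State Sample independent $g_1,\dots,g_k\sim\N(0,K)$ and set $\wt K\gets\frac1k\sum_{i=1}^k g_ig_i^\top$.
\State Set $\wt X\gets X+Z$, where $Z$ has fresh independent $\TLap(\Delta_X,\epsilon_X,\delta_X)$ entries.
\State \Return $f_{\wt K}^*(x):=\frac1n\K(x,\wt X)^\top(\wt K+\lambda I)^{-1}Y$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

We list the parameters, state privacy and utility for fixed weights, and then combine the two.

\begin{condition}\label{cond:main}
Let $\gamma,\delta_3,\delta_\alpha\in(0,1)$ and $0<\eta_{\min}\le\eta_{\max}$. We assume the following.
\begin{itemize}
\item {\bf Condition 1.} $m\ge 32\log(2\cdot 9^d/\delta_3)$.
\item {\bf Condition 2.} $0<\epsilon_\alpha\le 4\ell$, where $\ell:=\log(1/\delta_\alpha)$. This is automatic if $\epsilon_\alpha\in(0,1)$ and $\delta_\alpha\le 3/4$.
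\item {\bf Condition 3.} $\psi/\eta_{\min}\le\Delta$, where
\[
\psi:=16\sqrt n\,\sigma^2B^3\beta,\qquad
\Delta:=\min\Big\{\frac{\epsilon_\alpha}{\sqrt{8k\ell}},\ \frac{\epsilon_\alpha}{8\ell}\Big\}.
\]
\end{itemize}
\end{condition}

Condition~2 gives $\Delta\le1/2$. Throughout, $\epsilon:=\epsilon_X+\epsilon_\alpha$, $\delta:=\delta_X+\delta_\alpha$ and $\omega:=6d\sigma^2B^4$. We define $\rho>0$ by
\[
\min\{\rho,\rho^2\}=\frac{32}{k}\log(2\cdot 9^n/\gamma).
\]

\subsection{DP Guarantees for NTK Regression}

\begin{lemma}[DP guarantees, proved in Appendix~\ref{app:dp}]\label{lem:dp}
Assume Condition~\ref{cond:main}. Fix weights with $\|S\|\le2\sigma^2$ and a dataset $X$ with $K\succeq\eta_{\min}I$. Then releasing $(g_1,\dots,g_k,\wt X)$ is $(\epsilon,\delta)$-DP at $X$, and so is releasing the function $f_{\wt K}^*$.
\end{lemma}

\subsection{Utility Guarantees for NTK Regression}

Define
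\[
R:=\sqrt d\,B_L,\qquad
T:=\frac{2\sigma^2B^4}{\eta_{\min}+\lambda},\qquad
U:=\frac{\sigma^2B^3\sqrt d\,B_L}{\eta_{\min}+\lambda}+\frac{\rho\,\eta_{\max}\,\omega}{(\eta_{\min}+\lambda)^2}.
\]
Here $R$ bounds the noise in one row, and we will see that $|f_K^*(x)|\le T$. The quantity $U$ is the error bound of \cite{gls+25}, where $\sigma=1$ is taken in the first term.

\begin{lemma}[Utility guarantees, proved in Appendix~\ref{app:utility}]\label{lem:utility}
Fix weights with $\|S\|\le2\sigma^2$ and a dataset with $\eta_{\min}I\preceq K\preceq\eta_{\max}I$. With probability at least $1-\gamma$, the following hold for all queries $x$.
\begin{itemize}
\item {\bf Part 1.} For all values of the parameters,
\[
|f_K^*(x)-f_{\wt K}^*(x)|\le
\frac{2\sigma^2B^2}{(1-\rho)_+\eta_{\min}+\lambda}
\Big((2B+R)R+\frac{B^2\rho\,\eta_{\max}}{\eta_{\min}+\lambda}\Big).
\]
\item {\bf Part 2.} The error is at most $12U$ provided that
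\begin{equation}\label{eq:regime}
R\le B\qquad\text{and}\qquad(\rho\le1/2\ \text{ or }\ \lambda\ge\eta_{\min}).
\end{equation}
Eq.~\eqref{eq:regime} is automatic if $U<T/2$.
\item {\bf Part 3.} If $f_{\wt K}^*(x)$ is clipped to $[-T,T]$, the error is at most $12U$ for all values of the parameters.
\end{itemize}
\end{lemma}

\subsection{Main Theorem}

\begin{theorem}[Private NTK regression, cf.\ Theorem~4.4 of \cite{gls+25}]\label{thm:main}
Assume Condition~\ref{cond:main}. With probability at least $1-\delta_3$ over the weights, the following is true of every dataset $X$ with $\eta_{\min}I\preceq K\preceq\eta_{\max}I$. Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP at $X$, and with probability at least $1-\gamma$ over its noise, all parts of Lemma~\ref{lem:utility} hold. In particular, under Eq.~\eqref{eq:regime} or after clipping, every query $x$ satisfies
\[
|f_K^*(x)-f_{\wt K}^*(x)|\le
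12\Big(\frac{\sigma^2B^3\sqrt d\,B_L}{\eta_{\min}+\lambda}+\frac{\rho\,\eta_{\max}\,\omega}{(\eta_{\min}+\lambda)^2}\Big).
\]
The total failure probability is at most $\delta_3+\gamma$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cov} to the vectors $w_r/\sigma$ with $\tau=1$. By Condition~1, $\|S\|\le2\sigma^2$ with probability at least $1-\delta_3$. On this event, Lemmas~\ref{lem:dp} and~\ref{lem:utility} apply.
\end{proof}

\section{Technical Overview}\label{sec:overview}

\subsection{Sensitivity at Finite Width}

The proof in \cite{gls+25} compares $K$ and $K'$ separately with their expectations. Each sampling error must then be as small as the effect of moving one point by $\beta$. This calls for entrywise concentration and for a width that grows like $\beta^{-2}$.

However, $K$ and $K'$ use the same weights, so it is better to subtract first. By Eq.~\eqref{eq:factor},
\begin{equation}\label{eq:identity}
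\K(u,z)-\K(u,z')=\langle u,z-z'\rangle\,u^\top Sz+\langle u,z'\rangle\,u^\top S(z-z').
\end{equation}
Both terms already contain the small factor $z-z'$. Hence $S$ only has to be bounded, and it does not matter how well it approximates its mean. Taking $z'$ to be a neighboring data point gives the sensitivity. Taking $z'$ to be a noisy data point gives the query error, and taking $z'=0$ bounds the kernel itself.

\subsection{DP and Utility Guarantees}

The only Gaussian estimate we need is $\E[e^{a(\xi^2-1)/2}]\le e^{a^2/2}$ for $\xi\sim\N(0,1)$ and $|a|\le1/2$. It bounds the privacy loss of the samples $g_i$. It also gives one covariance lemma that serves for both $S$ and $\wt K$. The two noises are independent, so their likelihood ratios multiply and a union bound combines them. Utility follows by taking norms in an exact formula for the error.

\section{Discussion}\label{sec:discussion}

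\paragraph{How do the statements compare?}
We read the unspecified constants in \cite{gls+25} as sufficiently large absolute constants. The conventions $\|x\|_2\le B$ and $\sigma=1$ come from Lemma~H.1 there and its proof.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \cite{gls+25} & Theorem~\ref{thm:main}\\
\hline
Width $m$ & $\Omega(ndB^2\beta^{-2}\log(n/\delta_3))$ & $\Omega(d+\log(1/\delta_3))$\\
Dimension $d$ & $\Omega(\log(mn/\delta_3))$ & arbitrary\\
Sensitivity & $\sqrt n\,\psi/\eta_{\min}<\Delta$ & $\psi/\eta_{\min}\le\Delta$\\
$\rho=O(\sqrt q+q)$ with & $q=(n^2+\log(1/\gamma))/k$ & $q=(n+\log(1/\gamma))/k$\\
Good event for the weights & depends on $X,X'$ & the same for all data\\
\hline
\end{tabular}
\end{center}
Two data points are never more than $2B$ apart, and for $\beta\le2B$ the original width condition implies ours. For $\beta>2B$ the original theorem is vacuous (Appendix~\ref{app:boundary}). The original also assumes outright that the relative sensitivity $M$ is at most $\Delta$. We derive this inequality, and Lemma~\ref{lem:gauss} works at exactly that threshold.

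\paragraph{Why are the qualifications needed?}
Lemma~H.1 of \cite{gls+25} treats the noisy points as if they had norm at most $B$. Lemma~F.3 there treats $\wt K$ as if $\wt K\succeq\eta_{\min}I$. Eq.~\eqref{eq:regime} makes both steps correct up to a constant. Appendix~\ref{app:boundary} shows that the printed bound fails if either half of Eq.~\eqref{eq:regime} is removed, and that the printed privacy claim fails as $\delta_\alpha\to1$.

The value $3/4$ is not special. For $3/4<\delta_\alpha\le c<1$, apply the theorem with $3/4$ in place of $\delta_\alpha$. This only changes the constant in $\psi$, by a factor that depends on $c$.

\section{Conclusion}\label{sec:conclusion}

The guarantees for private quadratic NTK regression follow from one identity for the kernel and one Gaussian moment bound, together with an integral of the Laplace density. Working at finite width shortens the proof. It also makes the width independent of $n$ and $\beta$, and it lets one draw of the weights serve all neighboring pairs.

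\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:tools} contains the Gaussian estimates, and Appendix~\ref{app:sens} bounds the sensitivity. Appendices~\ref{app:dp} and~\ref{app:utility} prove privacy and utility. Appendix~\ref{app:boundary} is not part of the proof; it treats the boundary cases of the printed statement.

\section{Basic Tools}\label{app:tools}

\begin{fact}\label{fact:mgf}
If $|a|\le1/2$ and $\xi\sim\N(0,1)$, then $a-\log(1+a)\le a^2$ and $\E[e^{a(\xi^2-1)/2}]\le e^{a^2/2}$.
\end{fact}

\begin{proof}
The power series gives $a-\log(1+a)\le\frac12\sum_{j\ge2}|a|^j\le a^2$. The expectation equals $e^{-a/2}(1-a)^{-1/2}$, so the second claim is the first one applied to $-a$.
\end{proof}

\begin{lemma}[Sample covariance]\label{lem:cov}
Let $z_1,\dots,z_N\sim\N(0,I_p)$ be independent, and let $G:=\frac1N\sum_iz_iz_i^\top-I$. For every $\tau>0$,
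\[
\Pr[\|G\|>\tau]\le2\cdot9^p\exp(-N\min\{\tau,\tau^2\}/32).
\]
\end{lemma}

\begin{proof}
Let $V$ be a maximal $1/4$-separated subset of the unit sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|V|\le9^p$. Every unit vector is within $1/4$ of $V$, so $\|G\|\le\max_{u\in V}|u^\top Gu|+\|G\|/2$. Thus $\|G\|>\tau$ forces $|u^\top Gu|>\tau/2$ for some $u\in V$.

For fixed $u$, the variable $Nu^\top Gu$ is a sum of $N$ independent copies of $\xi^2-1$. Put $a=\min\{\tau,1\}/4$. Markov's inequality and Fact~\ref{fact:mgf}, used with $\pm a$, give
\[
\Pr[|u^\top Gu|>\tau/2]\le2e^{Na^2/2-Na\tau/4}\le2e^{-Na\tau/8}.
\]
Summing over $V$ finishes the proof.
\end{proof}

\section{Sensitivity of Neural Tangent Kernel}\label{app:sens}

For positive definite $K$ and $K'$, let
\[
M:=\|K'^{-1/2}(K-K')K'^{-1/2}\|_F .
\]
This equals the quantity $\|K^{1/2}K'^{-1}K^{1/2}-I\|_F$ of \cite{gls+25}, because $CC^\top$ and $C^\top C$ have the same eigenvalues for $C=K'^{-1/2}K^{1/2}$.

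\begin{lemma}[Sensitivity]\label{lem:sens}
Suppose $\|S\|\le2\sigma^2$.
\begin{itemize}
\item {\bf Part 1.} If $\|u\|_2\le B$, then for all $z,z'\in\R^d$,
\[
|\K(u,z)-\K(u,z')|\le2\sigma^2B^2(\|z\|_2+\|z'\|_2)\|z-z'\|_2 .
\]
\item {\bf Part 2.} Let $X,X'$ be neighbors, let one of $K,K'$ be $\succeq\eta_{\min}I$, and let $\psi\le\eta_{\min}$. Then both matrices are positive definite and $M\le\psi/\eta_{\min}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Apply Cauchy--Schwarz to the two terms of Eq.~\eqref{eq:identity}.

{\bf Proof of Part 2.} The matrix $(\K(x_i,x_j'))_{i,j}$ differs from $K$ in one column and from $K'$ in one row. By Part~1 and the symmetry of $\K$, each of these entries changes by at most $4\sigma^2B^3\beta$. Hence
\[
\|K-K'\|_F\le8\sqrt n\,\sigma^2B^3\beta=\psi/2\le\eta_{\min}/2 .
\]
So both matrices are $\succeq(\eta_{\min}/2)I$, and $M\le\|K'^{-1}\|\,\|K-K'\|_F\le\psi/\eta_{\min}$.
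\end{proof}

\section{DP Guarantees for NTK Regression}\label{app:dp}

Fix the weights and two neighbors $X,X'$. Suppose a random object has density $p$ under $X$ and density $p'$ under $X'$. Its \emph{privacy loss} is $\log(p/p')$, evaluated at a sample from $p$.

\begin{lemma}[Gaussian sampling]\label{lem:gauss}
Let $K,K'$ be positive definite, with $M\le\Delta$ and $\epsilon_\alpha\le4\ell$. Then the privacy loss $L$ of $(g_1,\dots,g_k)$ satisfies $\Pr[L>\epsilon_\alpha]\le\delta_\alpha$.
\end{lemma}

\begin{proof}
An invertible linear change of variables preserves density ratios. After applying $K'^{-1/2}$ and a rotation, we may assume $K'=I$ and $K=\diag(1+a_j)$, where $\sum_ja_j^2=M^2\le\Delta^2\le1/4$. Write $g_{ij}=\sqrt{1+a_j}\,\xi_{ij}$ with independent standard Gaussians $\xi_{ij}$. Then
\[
L=\frac12\sum_{i,j}\big(a_j\xi_{ij}^2-\log(1+a_j)\big)
\le\frac12\sum_{i,j}a_j(\xi_{ij}^2-1)+\frac{k\Delta^2}{2}
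\]
by Fact~\ref{fact:mgf}. Take $t=2\ell/\epsilon_\alpha$, so that $|ta_j|\le t\Delta\le1/4$. We obtain
\[
\Pr[L>\epsilon_\alpha]
\le e^{-2\ell}\E[e^{tL}]
\le\exp\Big(-2\ell+\frac{k\Delta^2}{2}(t^2+t)\Big)
\le\exp\Big(-2\ell+\frac\ell4+\frac{\epsilon_\alpha}8\Big)
\le e^{-\ell}=\delta_\alpha,
\]
where the first step is Markov's inequality, the second uses Fact~\ref{fact:mgf}, the third uses $k\Delta^2\le\epsilon_\alpha^2/(8\ell)$, and the fourth uses $\epsilon_\alpha\le4\ell$.
\end{proof}

\begin{lemma}[Truncated Laplace noise]\label{lem:lap}
The privacy loss of $\wt X$ exceeds $\epsilon_X$ with probability at most $\delta_X$.
\end{lemma}

\begin{proof}
Only the changed row $i$ contributes. Let $z$ be its noise and let $h=x_i-x_i'$, so that $\|h\|_1\le\sqrt d\,\beta=b\epsilon_X$. If $z+h\in[-B_L,B_L]^d$, the loss is $(\|z+h\|_1-\|z\|_1)/b\le\epsilon_X$. By symmetry and $e^{-|u|/b}\le e^{-u/b}$, coordinate $s$ leaves the interval with probability at most
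\[
\int_{B_L-|h_s|}^{B_L}\frac{e^{-u/b}\,\mathrm du}{2b(1-e^{-B_L/b})}
=\frac{e^{|h_s|/b}-1}{2(e^{B_L/b}-1)}
=\delta_X\,\frac{e^{|h_s|/b}-1}{e^{\epsilon_X}-1}.
\]
These bounds sum to at most $\delta_X$, since $\sum_s(e^{|h_s|/b}-1)\le e^{\|h\|_1/b}-1\le e^{\epsilon_X}-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Take $X$ and a neighbor, in either order. Condition~\ref{cond:main} gives $\psi/\eta_{\min}\le\Delta\le1/2$, so $M\le\Delta$ by Lemma~\ref{lem:sens}. Let $p,p'$ be the two densities of $(g_1,\dots,g_k,\wt X)$. By independence, its privacy loss is the sum of the losses in Lemmas~\ref{lem:gauss} and~\ref{lem:lap}. Hence $p\le e^\epsilon p'$ outside a set of $p$-probability at most $\delta$. For every event $\mathcal O$, this gives
\[
\int_{\mathcal O}p\le e^\epsilon\int_{\mathcal O}p'+\delta .
\]
The weights, $Y$ and $\lambda$ are the same for both datasets. So any event about $f_{\wt K}^*$, clipped or not, is an event about $(g_1,\dots,g_k,\wt X)$.
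\end{proof}

\section{Utility Guarantees for NTK Regression}\label{app:utility}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Write $A=K+\lambda I$, $\wt A=\wt K+\lambda I$, $v=\K(x,X)$ and $\wt v=\K(x,\wt X)$. Apply Lemma~\ref{lem:cov} to the vectors $K^{-1/2}g_i$ with $\tau=\rho$. With probability at least $1-\gamma$, we get $(1-\rho)K\preceq\wt K\preceq(1+\rho)K$. Since also $\wt K\succeq0$,
\[
\|K-\wt K\|\le\rho\,\eta_{\max},\qquad
\|A^{-1}\|\le\frac1{\eta_{\min}+\lambda},\qquad
\|\wt A^{-1}\|\le\frac1{(1-\rho)_+\eta_{\min}+\lambda}.
\]
Each row of $Z$ has norm at most $R$. Part~1 of Lemma~\ref{lem:sens}, with $z=x_i$ and $z'\in\{0,\wt x_i\}$, gives
\[
\|v\|_2\le2\sqrt n\,\sigma^2B^4,\qquad
\|\wt v-v\|_2\le2\sqrt n\,\sigma^2B^2(2B+R)R .
\]

{\bf Proof of Part 1.} From $\wt A^{-1}-A^{-1}=A^{-1}(K-\wt K)\wt A^{-1}$ we get
\[
f_{\wt K}^*(x)-f_K^*(x)=\frac1n\big(\wt v-v+(K-\wt K)A^{-1}v\big)^\top\wt A^{-1}Y .
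\]
Now insert the five bounds above and $\|Y\|_2=\sqrt n$.

{\bf Proof of Part 2.} Under Eq.~\eqref{eq:regime}, we have $2B+R\le3B$ and $(1-\rho)_+\eta_{\min}+\lambda\ge(\eta_{\min}+\lambda)/2$. So the bound of Part~1 is at most $12U$. If Eq.~\eqref{eq:regime} fails, then $R>B$ or $\rho\,\eta_{\max}/(\eta_{\min}+\lambda)>1/4$. In either case one term of $U$ is at least $T/2$.

{\bf Proof of Part 3.} We have $|f_K^*(x)|\le\frac1n\|v\|_2\|A^{-1}\|\|Y\|_2\le T$. Hence clipping does not increase the error, and it leaves an error of at most $2T$. If Eq.~\eqref{eq:regime} holds, use Part~2. Otherwise $2T\le4U$.
\end{proof}

\section{Boundary Cases of the Printed Statement}\label{app:boundary}

\subsection{Three Counterexamples}

All three examples use one instance. Take $n=2$, $B=2$, $\sigma=1$, $\gamma=\delta_3=1/10$ and $Y=(1,1)^\top$. For a small constant $\theta>0$, let
\[
x_1=e_1+\theta e_2,\quad x_2=e_1-\theta e_2,\quad x=e_1+e_2,\quad
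\beta=\theta^3,\quad m=\lceil\theta^{-17}\rceil,\quad d=\lceil\log^2m\rceil .
\]
By Lemma~\ref{lem:cov}, $\|S-I\|\le\theta^8$ with probability at least $9/10$. Fix any such weights.

A subscript $0$ denotes a quantity computed with $S=I$, $\lambda=0$ and no noise. The matrix $K_0$ has eigenvalue $2+2\theta^4$ on $(1,1)^\top$ and eigenvalue $4\theta^2$ on $(1,-1)^\top$. So we may take $\eta_{\min}=\theta^2$ and $\eta_{\max}=3$, and then $M\le\sqrt n\,\psi/\eta_{\min}=O(\theta)$. For small $\theta$, every hypothesis of \cite[Theorem~4.4]{gls+25} therefore holds as long as $\epsilon_\alpha,\delta_\alpha\in(0,1)$ and $1/20\le\Delta<1$. This is the case in each example. All limits below are taken with $\theta$ fixed.

\paragraph{Large Laplace noise.}
Let $k=\lambda=1$ and $\epsilon_\alpha=\delta_\alpha=1/2$, and let $\epsilon_X=\delta_X\to0$. Then $B_L\to\infty$ and $B_L/b\to\log(3/2)$, so $Z/B_L$ converges in law to a matrix $\zeta$ that has a density. Since $\K(x,\cdot)$ is a nonzero quadratic form, $f_{\wt K}^*(x)/B_L^2$ converges in law to $\frac12\K(x,\zeta)^\top(\wt K+I)^{-1}Y$, which is nonzero almost surely. The error thus grows like $B_L^2$, while the printed bound is $O(B_L)$.

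\paragraph{Few samples and a small ridge.}
Let $k=1$ and $\epsilon_\alpha=\delta_\alpha=\epsilon_X=\delta_X=1/2$, and let $\lambda\to0$. Then $\lambda(\wt K+\lambda I)^{-1}$ tends to the projection $P$ onto $g_1^\perp$, so $\lambda f_{\wt K}^*(x)\to\frac12\K(x,\wt X)^\top PY$. Almost surely $PY\ne0$, and $\wt X$ has a density and is independent of $P$. So the limit is nonzero almost surely. The error diverges, while the printed bound stays bounded.

\paragraph{$\delta_\alpha$ close to one.}
Let $X'$ replace $x_2$ by $(1+\theta^3)^{-1/2}x_2$, which is within $\beta$ of $x_2$. With $D=\diag(1,(1+\theta^3)^{-1})$, we have
\[
K_0'=DK_0D,\qquad v_0'=Dv_0,\qquad v_0=(1+\theta^2)(1,1)^\top+2\theta(1,-1)^\top .
\]
Both $K_0^{-1}Y$ and $(K_0')^{-1}Y$ have norm $O(1)$, and the two ideal predictions differ by
\[
\tfrac12v_0^\top K_0^{-1}(D^{-1}-I)Y=-\theta^2/4+O(\theta^3).
\]
Now take $\lambda=\theta^8$, $\epsilon_\alpha=1/2$, $\delta_\alpha=1-2/k$, $\epsilon_X=\log k$ and $\delta_X=1/k$, and let $k\to\infty$. Then $\Delta\to1/8$ and $R\le2d\theta^3$.

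By Lemma~\ref{lem:cov}, except with probability $e^{-\Omega(k)}$, the matrix $\wt K+\lambda I$ is within $O(\theta^8)$ of its ideal value. Its inverse is then within $O(\theta^4)$ of the ideal inverse. So on either dataset the output is within $O(d\theta^3)$ of the ideal prediction, and for small $\theta$ this is less than $\theta^2/10$. Hence some half-line contains the output with probability $1-e^{-\Omega(k)}$ under $X$ and with probability $e^{-\Omega(k)}$ under $X'$. The claimed $(\epsilon,\delta)$-DP would give
\[
1-e^{-\Omega(k)}\le\sqrt e\,k\,e^{-\Omega(k)}+1-1/k,
\]
which is false for large $k$.

\subsection{The Case \texorpdfstring{$\beta>2B$}{beta > 2B}}

Fix a dataset and suppose $\beta>2B$. The hypotheses of \cite{gls+25} force $K_{1,1}\ge\eta_{\min}>\psi\ge16\sigma^2B^3\beta$. The entry $K_{1,1}$ is distributed as $\sigma^2\|x_1\|_2^4\chi_m^2/m$. By Markov's inequality and Fact~\ref{fact:mgf} with $a=1/2$, it is this large with probability at most $e^{3m/8-4m\beta/B}\le e^{-m\beta/B}$. The original conditions on $m$ and $d$ give
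\[
m\beta/B\ge\sqrt m\,\beta/B\ge\sqrt{d\log(1/\delta_3)}\ge\log(1/\delta_3).
\]
So the hypotheses can hold only on a set of weights of probability at most $\delta_3$, which the theorem is allowed to discard.

\end{document}
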